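# A Pinch of Gain for the Mediterranean Matrix Multiplication: Spectral Error 1/k With Data-Dependent Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Mediterranean matrix multiplication represents each row of $A$ and each column of $B$ by its norm and $k$ bits, and recovers $AB$ from cosines of Hamming distances. This article asks how accurate that format becomes when the bits are chosen optimally for the given pair of matrices. Errors are measured in the spectral norm, relative to $\|A\|_F\|B\|_F$, in the worst case over all matrix sizes. With the original decoder, the best possible error is $k^{-1/2+o(1)}$, so random hyperplanes already achieve the optimal exponent. If the output is multiplied by any fixed gain $1+\delta$ with $0<\delta\le 1$, the best possible error drops to $\Theta(1/k)$. The same construction approximates every weight matrix $W$, within $O(\|W\|_*/k)$ in the spectral norm, by a diagonally scaled product of two sign matrices of inner dimension $k$. Up to a constant, this is the worst-case accuracy of real factors of rank $k$. These are existence results on compression, and no speedup of matrix multiplication is claimed.**

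***Index Terms*— Binary factorization, discrepancy, Grothendieck's inequality, matrix multiplication, neural networks.**

## I. Introduction

Matrix products account for much of the memory and arithmetic used in machine learning. Representations made of single bits are attractive because they are small and can be processed with XOR and POPCOUNT instructions. Their weakness is accuracy, which usually improves only with the square root of the number of bits.

The Mediterranean matrix multiplication ($M^3$) of Eshkiki, Mora, and Xie [1] is a representation of this kind. It records on which side of $k$ random hyperplanes each row $A_i$ and each column $B_j$ lies. If the two bit strings differ in $H_{ij}$ positions, it returns

$$C_{ij}=\kappa\,\|A_i\|\,\|B_j\|\cos\frac{\pi H_{ij}}{k} \tag{1}$$

with $\kappa=1$. The error is of order $k^{-1/2}\|A\|_F\|B\|_F$, and its authors point to this rate as a limitation.

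Formula (1) can be evaluated on any bit strings. For a matrix that is compressed once and used many times, it is therefore natural to ask whether better bits would converge faster. This article shows that the answer depends on the factor $\kappa$, which we call the *gain*, and that the $M^3$ sits exactly at the critical value. When the bits may depend on both matrices, the optimal worst-case spectral error behaves as follows.

| Gain | Optimal error divided by $\Vert A\Vert_F\Vert B\Vert_F$ |
|---|---|
| $0<\kappa<1$ | at least $1-\kappa$ |
| $\kappa=1$ | $k^{-1/2+o(1)}$ |
| $1<\kappa\le2$, fixed | $\Theta(1/k)$ |

Inflating the output by 1% thus doubles the attainable exponent. Section III states these results and constructs the bits, Section IV proves the barrier at $\kappa=1$, and Section V applies the construction to fully connected (FC) layers.

The following symbols are used throughout.

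1) $A$ and $B$: Real matrices of sizes $m\times n$ and $n\times p$.
2) $S\in\{\pm1\}^{m\times k}$ and $T\in\{\pm1\}^{k\times p}$: The bits, so that $H_{ij}=(k-(ST)_{ij})/2$. We call $ST$ a *sign product of width $k$*. It is a sum of $k$ rank-one sign matrices.
3) $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$: The spectral (or Euclidean), Frobenius, and nuclear norms.
4) $\mu$ and $\nu$: Row and column *weights*, i.e., positive vectors whose entries sum to at most 1.
5) $\|M\|_{\mu,\nu}$: The spectral norm of the matrix $(\sqrt{\mu_i\nu_j}\,M_{ij})$.
6) $\mathcal P$: The convex hull of the rank-one sign matrices $st^\top$. It is the unit ball of a norm $\|\cdot\|_{\mathcal P}$.
7) $\circ$: The entrywise product. Scalar functions are also applied to matrices entrywise.

## II. Related Work

### A. Approximate Matrix Multiplication

The $M^3$ builds on the hyperplane rounding of Goemans and Williamson [2] and Charikar [3]. It matches the $k^{-1/2}$ Frobenius rate of linear random sketches [4], [5]. Spectral bounds were obtained for linear sketches in [6], and Dirksen, Maly, and Rauhut [7] analyzed the hyperplane estimator in the spectral norm as a covariance estimator. Their leading terms also decay as $k^{-1/2}$.

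Data-dependent sketches can do better. Frequent directions [8] and co-occurring directions [9] reach spectral error $O(\|A\|_F\|B\|_F/k)$, but they store $k$ real numbers per row and column. We obtain this rate with $k$ bits and one norm. Like the asymmetric hashing of [10], our construction encodes rows and columns differently.

### B. Binary Compression of Weight Matrices

Approximation by sums of rank-one binary matrices goes back to Frieze and Kannan [11], who obtained a $k^{-1/2}$ rate in the cut norm for bounded matrices. Greedy signed variants are used for network compression in [12] and [13]. Boža and Macko [14] fit diagonally scaled products of two sign matrices with a heuristic. We know of no previous dimension-free spectral bound for such products that decays faster than $k^{-1/2}$ relative to the nuclear norm.

Saha, Srivastava, and Pilanci [15] give guarantees for quantized low-rank factors with a logarithmic number of bits per entry. For unrestricted decoders, the entropy estimates of Hinrichs, Prochno, and Vybíral [16] show that $kn$ bits describe the nuclear unit ball of $n\times n$ matrices with optimal spectral error $\Theta(1/k)$, for $1\le k\le n$. The $1/k$ rate was therefore known as a limit on storage. Our contribution is to reach it with a Hamming decoder.

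### C. Borrowed Techniques

Our sampling step is Maurey's empirical method [17]. The repeated correction of a shrinking residual resembles the iteration of Lyubarskii and Vershynin [18]. Rounding uses the Gram–Schmidt walk [19], and Lemma 7 adapts Krivine's tensor construction [20]. The lower bound reduces to approximating a Euclidean ball by a sum of $k$ segments, a problem studied by Bourgain, Lindenstrauss, and Milman [21]. We need a version for the mean error, which we prove by a harmonic expansion in the spirit of theirs.

## III. Beyond Monte Carlo Sampling of Angles

With $C$ given by (1), define

$$\mathcal E_\kappa(k)=\sup_{A,B}\ \min_{S,T}\ \frac{\|C-AB\|}{\|A\|_F\|B\|_F},$$

where the supremum is over nonzero matrices of all compatible sizes.

*Theorem 1:* There is an absolute constant $c_1$ such that the following hold.

1) If $0<\kappa<1$, then $\mathcal E_\kappa(k)\ge1-\kappa$.

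2) We have $\mathcal E_1(k)\le\pi/(2\sqrt k)$. For every $\eta>0$, all $k\ge k_0(\eta)$, and all $\kappa>0$,

$$\mathcal E_\kappa(k)\ge k^{-1/2-\eta}-|\kappa-1|. \tag{2}$$

3) For all $0<\delta\le1$ and $k\ge1$,

$$\frac1{k+1}\le\mathcal E_{1+\delta}(k)\le\frac{c_1}{\delta k}. \tag{3}$$

Three of these inequalities are immediate. Part 1 follows from $A=B=(1)$. The upper bound in part 2 follows from the mean-square Frobenius bound [1, eq. (17)]. For the lower bound in (3), take one unit row and one unit column in $\mathbb R^2$. Their product can be any number in $[-1,1]$, whereas (1) takes only $k+1$ values.

The upper bound in (3) will follow from a statement that involves no cosine.

*Theorem 2:* There is an absolute constant $c_0$ with the following property. Let $\mu,\nu$ be weights, $k\ge1$ an integer, and $0<\delta\le1$. If $\|M\|_{\mathcal P}\le(1-\delta)k$, then some sign product of width $k$ satisfies

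$$\|M-ST\|_{\mu,\nu}\le c_0/\delta .$$

Independent sampling only guarantees an error of order $\sqrt k$ here. Our plan is to sample most of the bits, isolate the part of the sampling error that has a large spectral norm, and cancel that part with the remaining bits.

### A. Sampling and Splitting Principles

We use three published results.

*Hyperplane identity* [2]: For unit vectors $x_i,y_j$ and a uniformly random direction $u$,

$$\mathbf E\big[\operatorname{sgn}\langle u,x_i\rangle\operatorname{sgn}\langle u,y_j\rangle\big]=\tfrac2\pi\arcsin\langle x_i,y_j\rangle. \tag{4}$$

In particular, the matrix on the right belongs to $\mathcal P$.

*Grothendieck's theorem* [22], whose constant is less than 2 [20], is needed in two forms.

- (G1) If $M_{ij}=\langle x_i,y_j\rangle$ with $\|x_i\|,\|y_j\|\le1$, then $\|M\|_{\mathcal P}\le2$.
- (G2) Every matrix $Y$ can be written as $Y_{ij}=\sqrt{\mu'_i\nu'_j}\,V_{ij}$, where $\mu',\nu'$ are probability vectors and $\|V\|\le2\max_{s,t}s^\top Yt$. The maximum is over sign vectors.

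*Gram–Schmidt walk* [19, Th. 1.3]: Given vectors $v_1,\dots,v_L$ of norm at most 1 and $z\in[-1,1]^L$, there is a random $s\in\{\pm1\}^L$ such that $e=\sum_b(s_b-z_b)v_b$ satisfies

$$\mathbf E\exp\langle\theta,e\rangle\le\exp(20\|\theta\|^2)\quad\text{for all }\theta. \tag{5}$$

We also need some elementary facts. Entrywise multiplication by $st^\top$ only changes the signs of rows and columns. By convexity, $\mathcal P$ is closed under $\circ$, and

$$\|G\circ M\|_{\mu,\nu}\le\|G\|_{\mathcal P}\|M\|_{\mu,\nu},\qquad \|G\|_{\mu,\nu}\le\|G\|_{\mathcal P}. \tag{6}$$

Restriction to a submatrix does not increase $\|\cdot\|_{\mathcal P}$. In the other direction,

$$\sum_{\xi,\xi'\in\{\pm1\}}(s,\xi\mathbf 1)(t,\xi'\mathbf 1)^\top=4\,(s,0)(t,0)^\top . \tag{7}$$

Hence, if $X$ is a sign product of width $\ell$ on a submatrix, then $4X$ extended by zeros is a sign product of width $4\ell$.

The size of a residual will be measured by

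$$Q(R)=\Big(\sum_{i,j}\mu_i\nu_jR_{ij}^4\Big)^{1/2}.$$

*Lemma 3:* Let $\ell\ge1$ be an integer and $\|M\|_{\mathcal P}\le\ell$. There is a random sign product $X$ of width $\ell$ such that $R=M-X$ satisfies $\mathbf E\,Q(R)\le4\ell$ and $\mathbf ER_{ij}^8\le768\,\ell^4$ for all $i,j$.

*Proof:* Write $M/\ell$ as the mean of a random rank-one sign matrix, and let $X$ be the sum of $\ell$ independent copies. Hoeffding's inequality gives $\Pr(|R_{ij}|>x)\le2e^{-x^2/(2\ell)}$. Integrating yields $\mathbf ER_{ij}^{2q}\le2\,q!\,(2\ell)^q$. Take $q=2$ and $q=4$, and use Jensen's inequality for $Q$. □

The next lemma shows that only a small part of such a residual needs correcting.

*Lemma 4:* For every matrix $R$ and every $\tau>0$, there is a matrix $R'$ with

$$\|R-R'\|_{\mu,\nu}\le\tau,\qquad\|R'\|_{\mathcal P}\le Q(R)/\tau .$$

*Proof:* We must show that $R$ lies in the compact convex set

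$$\frac{Q(R)}{\tau}\mathcal P+\{N:\|N\|_{\mu,\nu}\le\tau\}.$$

Fix a matrix $Y$ and put $U_{ij}=Y_{ij}/\sqrt{\mu_i\nu_j}$. The support function of this set at $Y$ is $\alpha Q(R)/\tau+\tau\|U\|_*$, where $\alpha=\max_{s,t}s^\top Yt$.

Take $\mu',\nu',V$ from (G2). Then $U_{ij}V_{ij}\ge0$ and $Y_{ij}^2=U_{ij}V_{ij}\sqrt{\mu_i\nu_j\mu'_i\nu'_j}$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}\langle Y,R\rangle^2&\le\langle U,V\rangle\sum_{i,j}R_{ij}^2\sqrt{\mu_i\nu_j}\sqrt{\mu'_i\nu'_j}\\&\le\|U\|_*\|V\|\,Q(R)\le2\alpha\|U\|_*Q(R).\end{aligned}$$

Thus $\langle Y,R\rangle\le\alpha Q(R)/\tau+\tau\|U\|_*$ for every $Y$, and the separation theorem completes the proof. □

### B. Basic Construction

We first treat matrices in which no single row carries much weight.

*Lemma 5:* Let $M$ have $p$ columns and $\|M\|_{\mathcal P}\le w$, where $w\ge1$. Suppose that $\mu_*=\max_i\mu_i$ satisfies $\mu_*\min(p,w)\le1$. Then some sign product of width at most $4w$ satisfies $\|M-ST\|_{\mu,\nu}\le100$.

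*Proof:* We build a fractional factorization and then round it.

Choose $h=2^J$ with $w\le h<2w$, and set $M_0=M$. For $0\le a\le J$, suppose that $\|M_a\|_{\mathcal P}\le4^{-a}h$. Lemma 3, with $\ell_a=2^{-a}h$, provides a sign product $X_a$ of width $\ell_a$ such that $Q(2^aM_a-X_a)\le4\ell_a$. Lemma 4 with $\tau=16$ then gives

$$2^aM_a=X_a+N_a+R'_a,\qquad\|N_a\|_{\mu,\nu}\le16,\quad\|R'_a\|_{\mathcal P}\le\ell_a/4.$$

The matrix $M_{a+1}=2^{-a}R'_a$ has $\|M_{a+1}\|_{\mathcal P}\le4^{-a-1}h$, so the induction continues. At the end, $\|M_{J+1}\|_{\mu,\nu}\le1$ by (6), and

$$\Big\|M-\sum_{a=0}^J2^{-a}X_a\Big\|_{\mu,\nu}\le16\sum_{a\ge0}2^{-a}+1=33 .$$

The sum equals $ZT$, where $Z\in[-1,1]^{m\times L}$, $T\in\{\pm1\}^{L\times p}$, and $L=\sum_a\ell_a<4w$.

Put $v_b=(\sqrt{\nu_j}\,T_{bj})_j$. These vectors have norm at most 1 and span a space $\mathcal V$ of dimension at most $\min(p,L)\le4/\mu_*$. Round the rows of $Z$ independently by (5), obtaining a sign matrix $S$ and errors $e_i=\sum_b(S_{ib}-Z_{ib})v_b$. Then

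$$\|(S-Z)T\|_{\mu,\nu}^2=\max_{u\in\mathcal V,\ \|u\|=1}\sum_i\mu_i\langle u,e_i\rangle^2 .$$

For a unit vector $u$ and an independent standard normal variable $g$,

$$\mathbf Ee^{\langle u,e_i\rangle^2/160}=\mathbf Ee^{g\langle u,e_i\rangle/\sqrt{80}}\le\mathbf Ee^{g^2/4}=\sqrt2 .$$

Apply Jensen's inequality with the exponents $\mu_i/\mu_*\le1$, followed by independence and Markov's inequality. This gives

$$\Pr\Big(\sum_i\mu_i\langle u,e_i\rangle^2>1120\Big)\le(\sqrt2\,e^{-7})^{1/\mu_*}.$$

The unit sphere of $\mathcal V$ has a $\frac12$-net of at most $5^{\dim\mathcal V}\le625^{1/\mu_*}$ points. Since $625\sqrt2<e^7$, some outcome respects the bound 1120 on the whole net. For that outcome, $\|(S-Z)T\|_{\mu,\nu}\le2\sqrt{1120}<67$. □

### C. Construction for Arbitrary Weights

A heavy row cannot average its rounding error with other rows. To remove the hypothesis on $\mu_*$, we divide the matrix into strips and round the lighter side of each strip.

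*Lemma 6:* Let $\|M\|_{\mathcal P}\le w$, where $w\ge1$. For arbitrary weights, some sign product of width at most $8000w$ satisfies $\|M-ST\|_{\mu,\nu}\le1600$.

*Proof:* Sort the rows and columns by decreasing weight, so that $\mu_i\le1/i$ and $\nu_j\le1/j$. Choose a power of two $h$ with $w\le h<2w$. Draw $X$ from Lemma 3 with $\ell=h$, and put $R=M-X$.

Partition the entries into the following rectangles, ignoring empty ones. Here $r$ runs over the powers of two $1,2,4,\dots$ smaller than $h$.

- The column strips $\{i\ge r\}\times\{r\le j<2r\}$.
- The row strips $\{r\le i<2r\}\times\{j\ge2r\}$.
- The corner $\{i\ge h\}\times\{j\ge h\}$.

We approximate $R$ on each rectangle by a sign product that vanishes elsewhere.

On the corner, $\|R/4\|_{\mathcal P}\le h$ and $\mu_i\le1/h$. Lemma 5 applied to $R/4$, followed by (7), gives width at most $16h$ and error at most 400.

Consider a column strip. Keep its row weights, which are at most $1/r$, and temporarily give each of its at most $r$ columns the weight $1/r$. On this strip, write $R=R^{\rm s}+R^{\rm l}$, where $R^{\rm s}$ retains the entries of absolute value at most $\theta=\sqrt h\,(h/r)^{1/6}$. The rows of $R^{\rm s}$ have norm at most $\theta\sqrt r$. Taking coordinate vectors for the $y_j$ in (G1), we get

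$$\|R^{\rm s}\|_{\mathcal P}\le2\theta\sqrt r=2h(r/h)^{1/3}.$$

The large entries satisfy $\mathbf E(R^{\rm l}_{ij})^4\le768h^4/\theta^4$. In the temporary weights, it follows that $\mathbf E\,Q(R^{\rm l})\le28h(r/h)^{1/3}$.

Apply Lemma 4 to $R^{\rm l}$ with $\tau=1$. It shows that, on the strip, $R$ is within distance 1 of a matrix $R'$ with

$$\|R'\|_{\mathcal P}\le w_r:=2h(r/h)^{1/3}+Q(R^{\rm l}).$$

Note that $w_r\ge1$ and $\mathbf Ew_r\le30h(r/h)^{1/3}$. Lemma 5 applies to $R'/4$. Together with (7), it approximates the strip with width at most $16w_r$ and error at most 401 in the temporary weights.

Since $\nu_j\le\nu_r$ on the strip, the error in the original weights is at most $401\sqrt{r\nu_r}$. Different column strips occupy disjoint columns, so the squared norm of their combined error is at most

$$401^2\sum_r r\nu_r\le2\cdot401^2 .$$

The last step uses the monotonicity of $\nu$ and the fact that $r$ runs over powers of two. Row strips are handled by transposition, with the same bounds.

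Finally, $\sum_r(r/h)^{1/3}<4$. We can therefore fix $X$ so that the numbers $w_r$, summed over both kinds of strips, total at most $240h$. Add all the approximations to $X$. The width is at most $h+16h+16\cdot240h<8000w$, and the error is at most $400+2\sqrt2\cdot401<1600$. □

*Proof of Theorem 2:* If $\delta k<16000$, every sign product of width $k$ has error at most $2k<32000/\delta$ by (6).

Otherwise, let $\ell=\lfloor(1-\delta)k\rfloor+1\le k-\delta k/2$. Lemma 3 gives a sign product $X$ of width $\ell$ with $Q(M-X)\le4k$. By Lemma 4 with $\tau=64000/\delta$, the residual $M-X$ is within $\tau$ of a matrix $R'$ with $\|R'\|_{\mathcal P}\le\delta k/16000$. Lemma 6 approximates $R'$ within 1600 using width at most $\delta k/2$.

The total width is at most $k$. Fill any unused positions alternately with $\mathbf 1\mathbf 1^\top$ and $-\mathbf 1\mathbf 1^\top$, which adds at most 1 to the error. The theorem follows with $c_0=66000$. □

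### D. Decoding With the Cosine

It remains to show that a gain above 1 supplies the margin required by Theorem 2.

*Lemma 7:* Let $\rho_{ij}=\langle x_i,y_j\rangle$ for unit vectors $x_i,y_j$, and let $\kappa=1+\delta$ with $0<\delta\le1$. Then $\Gamma=\frac2\pi\arcsin(\rho/\kappa)$ satisfies $\|\Gamma\|_{\mathcal P}\le1-\delta/3$.

*Proof:* Put $\lambda=1+\delta/2$, and expand $\phi(z)=\sin(\lambda\arcsin z)=\sum_{q\ge0}a_qz^{2q+1}$ for $|z|<1$. The equation $(1-z^2)\phi''-z\phi'+\lambda^2\phi=0$ gives

$$a_0=\lambda,\qquad a_{q+1}=\frac{(2q+1)^2-\lambda^2}{(2q+2)(2q+3)}\,a_q .$$

Hence $a_q<0$ for all $q\ge1$. At $z=1/\kappa$, we have $\lambda\arcsin z\le\lambda\pi z/2\le\pi/2$, so $\phi(z)\ge z$. Therefore,

$$\sum_q|a_q|z^{2q+1}=2\lambda z-\phi(z)\le(2\lambda-1)z=1 .$$

It follows that the vectors

$$\bigoplus_q\sqrt{|a_q|z^{2q+1}}\;x_i^{\otimes(2q+1)},\qquad\bigoplus_q\operatorname{sgn}(a_q)\sqrt{|a_q|z^{2q+1}}\;y_j^{\otimes(2q+1)}$$

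have norm at most 1 and inner product $\phi(\rho_{ij}/\kappa)$. Complete them to unit vectors with one new coordinate for the rows and another for the columns. Applying (4) in their finite-dimensional span gives $\frac2\pi\arcsin\phi(\rho/\kappa)\in\mathcal P$. This matrix equals $\lambda\Gamma$, because $|\lambda\arcsin(\rho_{ij}/\kappa)|\le\pi/2$. Finally, $1/\lambda\le1-\delta/3$. □

*Proof of the upper bound in (3):* Zero rows and columns are reproduced exactly and can be discarded. Set

$$\mu_i=\frac{\|A_i\|^2}{\|A\|_F^2},\qquad\nu_j=\frac{\|B_j\|^2}{\|B\|_F^2},\qquad\rho_{ij}=\frac{A_iB_j}{\|A_i\|\|B_j\|},$$

and take $\Gamma$ from Lemma 7. Theorem 2 applied to $k\Gamma$ gives $G=ST/k$ with $\|G-\Gamma\|_{\mu,\nu}\le3c_0/(\delta k)$. Since $\cos(\pi H/k)=\sin(\pi G/2)$ and $\rho=\kappa\sin(\pi\Gamma/2)$,

$$\frac{\|C-AB\|}{\|A\|_F\|B\|_F}=\kappa\,\big\|\sin(\pi G/2)-\sin(\pi\Gamma/2)\big\|_{\mu,\nu}.$$

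Both $G$ and $\Gamma$ lie in $\mathcal P$. Factoring a difference of powers and using (6) gives $\|G^{\circ q}-\Gamma^{\circ q}\|_{\mu,\nu}\le q\|G-\Gamma\|_{\mu,\nu}$. Summing the sine series bounds the relative error by

$$\kappa\,\frac\pi2\cosh\Big(\frac\pi2\Big)\|G-\Gamma\|_{\mu,\nu}\le\frac{24c_0}{\delta k}.\qquad\square$$

## IV. The Barrier at Unit Gain

This section proves (2). We show that accurate bits at $\kappa=1$, however they were obtained, define $k$ segments whose sum approximates a Euclidean ball. In high dimension, such an approximation cannot be much better than a random one.

### A. Approximating a Ball With Segments

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let $\beta=\int|\langle u,y\rangle|\,d\sigma(y)$ for a unit vector $u$. Let $\mathcal F$ consist of the functions

$$f(y)=\sum_{b=1}^k\omega_b|\langle u_b,y\rangle|,\qquad\|u_b\|=1,\quad\omega_b\ge0,\quad\Omega:=\sum_b\omega_b\le1 .$$

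Below, $c_q$ denotes a positive number depending only on $q$, which may change between lines.

*Lemma 8:* Let $q\ge2$ be an integer and $d\ge2q(8k)^{1/q}$. Every $f\in\mathcal F$ satisfies

$$\beta\int(\beta-f)_+\,d\sigma\ge c_q\,d^{-1}k^{-1/2-1/q}.$$

*Proof:* Define

$$F(y)=f(y)-\beta\|y\|=f(y)-\int|\langle u,y\rangle|\,d\sigma(u).$$

Write $\|F\|_r$ for the $L^r$ norm of $F(g)$, where $g$ is standard Gaussian in $\mathbb R^d$. We have $\int f\,d\sigma\le\beta$, $\beta\,\mathbf E\|g\|=\sqrt{2/\pi}$, and $(\mathbf E\|g\|)^2\le d$. By homogeneity,

$$\|F\|_1=\mathbf E\|g\|\int|f-\beta|\,d\sigma\le3d\beta\int(\beta-f)_+\,d\sigma .$$

It thus suffices to prove $\|F\|_1\ge c_qk^{-1/2-1/q}$. If $\Omega<1/2$, this follows from $|\mathbf EF(g)|=\sqrt{2/\pi}\,(1-\Omega)$. Assume now that $\Omega\ge1/2$.

Let $F_{2q}$ be the Hermite component of $F$ of degree $2q$. Let $\gamma_q$ be the coefficient of degree $2q$ in the orthonormal Hermite expansion of $|z|$. Its absolute value is $\sqrt{2/\pi}\,(2q-3)!!/\sqrt{(2q)!}$, which is nonzero. Normalized Hermite polynomials of degree $2q$ in $\langle u,g\rangle$ and $\langle u',g\rangle$ have covariance $\langle u,u'\rangle^{2q}$. Hence

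$$\|F_{2q}\|_2^2=\gamma_q^2\Big[\sum_{b,b'}\omega_b\omega_{b'}\langle u_b,u_{b'}\rangle^{2q}+(1-2\Omega)\int y_1^{2q}\,d\sigma(y)\Big].$$

Every term of the double sum is nonnegative, and its diagonal contributes at least $\Omega^2/k\ge1/(4k)$. The integral is at most $(2q/d)^q\le1/(8k)$. Therefore, $\|F_{2q}\|_2^2\ge\gamma_q^2/(8k)$.

Gaussian hypercontractivity [23] states that $\|P\|_r\le(r-1)^{D/2}\|P\|_2$ for every polynomial $P$ of degree $D$ and every $r\ge2$. Combine it, for $r=D=2q$, with $\|F_{2q}\|_2^2=\mathbf E[FF_{2q}]$ and Hölder's inequality:

$$\|F_{2q}\|_2\le(2q-1)^q\|F\|_{2q/(2q-1)}\le(2q-1)^q\|F\|_1^{1-1/q}\|F\|_2^{1/q}.$$

Since $\|F\|_2\le2$, we obtain $\|F\|_1\ge c_qk^{-q/(2q-2)}\ge c_qk^{-1/2-1/q}$. □

### B. The Hard Matrices

Fix an integer $q>\max(6,3/\eta)$. Put $d=\lceil2q(8k)^{1/q}\rceil$ and $m=k^2$. Take $k$ large enough that $k^{-2}+2e^{-d/8}\le1/k$, which also ensures $4^{-d}\le1/k$.

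For unit vectors $x_1,\dots,x_m\in\mathbb R^d$, write $\rho_{ij}=\langle x_i,x_j\rangle$ and $\Gamma=\frac2\pi\arcsin\rho$. The symbol $\operatorname{avg}$ denotes an average over indices in $\{1,\dots,m\}$.

*Lemma 9:* The vectors can be chosen so that each of the following is at most $\zeta=19/k$:

- (a) $\sup_{f\in\mathcal F}\big|\operatorname{avg}_if(x_i)-\int f\,d\sigma\big|$;
- (b) $\sup_{f\in\mathcal F}\big|\operatorname{avg}_i(\beta-f(x_i))_+-\int(\beta-f)_+\,d\sigma\big|$;
- (c) $\operatorname{avg}_j\big|\operatorname{avg}_i\rho_{ij}\Gamma_{ij}-\beta^2\big|$;
- (d) the fraction of pairs $(i,j)$ with $|\rho_{ij}|>1/2$.

*Proof:* Draw the $x_i$ independently from $\sigma$, and let $\xi_i$ be independent uniform signs. We use two standard inequalities [24]. By symmetrization, the expected uniform deviation over a class of functions is at most twice $\mathbf E\sup_f|\operatorname{avg}_i\xi_if(x_i)|$. By contraction, composing the class with a 1-Lipschitz function vanishing at 0 at most doubles the latter quantity.

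Convexity and contraction give

$$\mathbf E\sup_{f\in\mathcal F}|\operatorname{avg}_i\xi_if(x_i)|\le2\,\mathbf E\|\operatorname{avg}_i\xi_ix_i\|\le2/k .$$

Thus (a) and (b) each have expectation at most $8/k$, where (b) uses the contraction $z\mapsto(\beta-z)_+-\beta$.

By (4) and the identity $\int x\operatorname{sgn}\langle u,x\rangle\,d\sigma(x)=\beta u$, we have $\mathbf E[\rho_{ij}\Gamma_{ij}\mid x_j]=\beta^2$ for $i\ne j$. These variables are conditionally independent and lie in $[0,1]$. So (c) has expectation at most $1/m+1/\sqrt m\le2/k$.

The usual bound on spherical caps shows that (d) has expectation at most $1/m+2e^{-d/8}\le1/k$. The four expectations sum to at most $19/k$. □

Fix such vectors. Let $A$ have rows $x_i/\sqrt m$ and let $B=A^\top$, so that $\|A\|_F=\|B\|_F=1$.

### C. From Bits to Segments

*Proof of (2):* Let $S,T$ be arbitrary, and put

$$G=ST/k,\qquad R=\sin(\pi G/2)-\rho,\qquad\epsilon=\|R\|/m .$$

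Since $C=\frac\kappa m\sin(\pi G/2)$ and $AB=\rho/m$,

$$\epsilon\le\|C-AB\|+|\kappa-1|. \tag{8}$$

All implied constants below are absolute.

We first bound the mean square of $R$. Each entrywise power of $G$ lies in $\mathcal P$ and therefore has nuclear norm at most $m$. Each entrywise power of $\rho$ is positive semidefinite with trace $m$. Hence $\|R\|_*\le(\sinh(\pi/2)+1)m\le4m$, and

$$\operatorname{avg}_{i,j}R_{ij}^2\le\|R\|_*\|R\|/m^2\le4\epsilon . \tag{9}$$

We next invert the cosine. Let

$$P(z)=\sum_{a=0}^{d-1}\binom{2a}{a}4^{-a}z^{2a+1}.$$

Its coefficients lie in $[0,1]$, so $|P|\le d$ on $[-1,1]$ and $\|P(\rho)\|_*\le dm$. On $[-\frac12,\frac12]$, it differs from $z/\sqrt{1-z^2}$ by at most $4^{-d}\le1/k$. Since $G=\frac2\pi\arcsin(\rho+R)$, every pair with $|\rho_{ij}|\le1/2$ satisfies

$$\rho_{ij}(G_{ij}-\Gamma_{ij})=\tfrac2\pi P(\rho_{ij})R_{ij}+O(R_{ij}^2+1/k).$$

This follows from Taylor's theorem if $|R_{ij}|\le1/4$, and from boundedness otherwise. For the remaining pairs, whose fraction is at most $\zeta$ by (d), the remainder is $O(d)$.

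For any $\chi\in\{0,1\}^m$, duality of the nuclear and spectral norms gives $|\operatorname{avg}_{i,j}\chi_jP(\rho_{ij})R_{ij}|\le d\epsilon$. Together with (9), this yields

$$\big|\operatorname{avg}_{i,j}\chi_j\rho_{ij}(G_{ij}-\Gamma_{ij})\big|=O\big(d(\epsilon+1/k)\big). \tag{10}$$

Now define the segments by $v_b=\operatorname{avg}_iS_{ib}x_i$. For a unit vector $u$, property (a) gives $\langle v_b,u\rangle\le\operatorname{avg}_i|\langle x_i,u\rangle|\le\beta+\zeta$. Therefore,

$$f(y)=\frac1{k(\beta+\zeta)}\sum_{b=1}^k|\langle v_b,y\rangle|$$

belongs to $\mathcal F$. Whatever the signs $T_{bj}$ are, the bound $f(x_j)\le1$ gives

$$\operatorname{avg}_i\rho_{ij}G_{ij}=\frac1k\sum_bT_{bj}\langle v_b,x_j\rangle\le\beta f(x_j)+\zeta .$$

Set $\chi_j=1$ exactly when $f(x_j)<\beta$. Using (b), (c), and (10), we obtain

$$\begin{aligned}\beta\int(\beta-f)_+\,d\sigma&\le\operatorname{avg}_j\chi_j\big(\beta^2-\beta f(x_j)\big)+\zeta\\&\le\operatorname{avg}_{i,j}\chi_j\rho_{ij}(\Gamma_{ij}-G_{ij})+3\zeta=O\big(d(\epsilon+1/k)\big).\end{aligned}$$

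Comparison with Lemma 8 shows that

$$\epsilon+1/k\ge c_qd^{-2}k^{-1/2-1/q}\ge c_qk^{-1/2-3/q}.$$

As $3/q<\min(\eta,1/2)$, we have $\epsilon\ge k^{-1/2-\eta}$ for large $k$. With (8), this proves (2) and completes the proof of Theorem 1. □

The barrier also shows that the power of $\delta$ in (3) cannot be lowered. Suppose that $\mathcal E_{1+\delta}(k)=O(\delta^{-\alpha}/k)$ held uniformly for some $0\le\alpha<1$. Taking $\delta=k^{-1/(1+\alpha)}$ in (2) would give $k^{-1/2-\eta}=O(k^{-1/(1+\alpha)})$, which is false for small $\eta$.

## V. Compressing FC Layers

### A. Factoring a Layer Into Signs

Spectral error is useful for an FC layer because it controls the output error on every input. Theorem 2 gives such a guarantee for a format that can be applied without reconstructing the weights.

*Corollary 10:* For every real $m\times n$ matrix $W$ and every $k\ge1$, there are diagonal matrices $D_1,D_2$ and sign matrices $S\in\{\pm1\}^{m\times k}$, $T\in\{\pm1\}^{k\times n}$ such that

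$$\|W-D_1STD_2\|\le8c_0\,\frac{\|W\|_*}{k}.$$

In the worst case, this is optimal up to the constant among all real matrices of rank at most $k$.

*Proof:* We may assume $W\ne0$. From a singular value decomposition $W=U\Sigma V^\top$, take $A=U\Sigma^{1/2}$ and $B=\Sigma^{1/2}V^\top$. Then $AB=W$ and $\|A\|_F\|B\|_F=\|W\|_*$. Define $\mu,\nu,\rho$ as in Section III-D.

By (G1), $\|k\rho/4\|_{\mathcal P}\le k/2$. Theorem 2 with $\delta=1/2$ gives $\|\rho-4ST/k\|_{\mu,\nu}\le8c_0/k$. Take $D_1=\operatorname{diag}(4\|A_i\|/k)$ and $D_2=\operatorname{diag}(\|B_j\|)$.

For optimality, let $W$ be the identity of order $k+1$. Every matrix of rank at most $k$ is at distance at least $1=\|W\|_*/(k+1)$ from it. □

The compressed layer stores $k(m+n)$ bits and $m+n$ real scales. Applying it to a vector takes at most $k(m+n)$ additions or subtractions and $m+n$ multiplications. This is the double binary format of [14], without its middle scaling vector.

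### B. Practical Considerations

The bits in (3) depend on both $A$ and $B$. They are suited to storing a known matrix, and they do not replace the hyperplane encoder of [1] when one factor is unknown in advance. In Corollary 10, the bits depend only on $W$, and the input remains real.

The improvement concerns the spectral norm. We do not claim a better Frobenius or entrywise rate. Our constants are also too large to predict a benefit at the values of $k$ tested in [1], and we give no running-time bound for finding the bits.

## VI. Conclusion

This article has determined the best worst-case spectral convergence exponent of the $M^3$ format with data-dependent bits, for every fixed gain up to 2. At unit gain, no choice of bits improves on the Monte Carlo exponent $1/2$. Any fixed gain in $(1,2]$ leaves enough room to cancel the dominant part of the sampling error, and the optimal error becomes $\Theta(1/k)$. The same argument shows that diagonally scaled sign factors match real factors of equal inner dimension, up to a constant, in the worst case over the nuclear unit ball.

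It remains open to identify the $k^{o(1)}$ factor at unit gain, and to find a fast encoder that attains the $1/k$ rate with a small constant.
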